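# OPTIMAL DEPENDENCE ON THE DYNAMIC RANGE FOR NEWTON-TYPE SPARSE RECOVERY FROM GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for $l_1$-problems slow down when the dynamic range $R$ of the signal grows. We determine how much of this is unavoidable for Gaussian $m\times n$ measurement matrices. If $m\ge Ck\log(en/k)$, then, with high probability, a Newton method with adaptive continuation recovers every $k$-sparse signal from $T+2$ linear systems with relative error $\big(Ck\log(enT/k)/(mT)\big)^{T/2}$, up to a noise term. This superlinear bound is global and does not depend on the magnitudes of the entries. For $n\ge 8m$, random test signals with log-uniform magnitudes, and small positive noise, we prove a lower bound for all algorithms that access the matrix through products and diagonally weighted Newton systems. If, in addition, $n,m,k$ are proportional and $k\gg\log^3R\to\infty$, the optimal number of systems for relative accuracy $1/R$ is $(2+o(1))\log R/\log\log R$. With products alone, order $\log R$ steps are needed.

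**Key words.** $l_1$ optimization, semismooth Newton method, continuation, dynamic range, superlinear convergence, oracle complexity

**AMS subject classifications.** 49M15, 65K05, 90C60, 94A12

## 1. Introduction

We study the number of Newton steps needed to recover a $k$-sparse vector $\bar x\in\mathbb R^n$ from data $b=A\bar x+w\in\mathbb R^m$. The standard approach is to solve one of the problems

$$\min_x\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad\qquad \min_x\ \|x\|_1\ \text{ s.t. }\ \|Ax-b\|\le\bar\sigma. \tag{1.1}$$

The cost of doing so depends on the *dynamic range* $R$, the ratio of the largest to the smallest nonzero magnitude in $\bar x$. Becker, Bobin and Candès [3] designed a test that exhibits this effect. Milzarek and Ulbrich [19] applied it to their globalized semismooth Newton method with continuation. At their tightest tolerance, the number of applications of $A$ and $A^T$ rises from 381 at 20 dB to 1288 at 80 dB.

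Local convergence theory does not address this behavior. The superlinear phase in [19] begins in a neighborhood in which the support has already been found, and this neighborhood shrinks with the smallest entry. Later globalized Newton methods [1, 21, 25] also give superlinear rates only locally or asymptotically. The same is true of reweighted least squares for $l_p$, $p<1$ [9], and of Newton hard thresholding [26].

The known global rates are linear. This applies to CoSaMP [20], subspace pursuit [8], iterative hard thresholding [4], hard thresholding pursuit [12], proximal gradient homotopy [24], and the active set method of [15]. They lead to iteration bounds proportional to $\log R$. There is also a bound of $O(k)$ iterations that does not involve $R$ [5], but it grows with the size of the problem. Lower bounds are known for methods based on matrix-vector products [6, 7, 23]. They do not cover exact solutions of Newton systems.

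Two questions arise. Can Newton steps give superlinear convergence while the support is still being found? And how weak can the dependence on $R$ be made, by any choice of active sets, weights, globalization and continuation? We answer both for Gaussian matrices.

### 1.1. Overview of the results

Suppose that $m\ge Ck\log(en/k)$. Theorem 4.4 shows that, with high probability, the output $\hat x$ of Algorithm 1 satisfies

$$\|\hat x-\bar x\|\le\Big(\frac{Ck\log(enT/k)}{mT}\Big)^{T/2}\|\bar x\|+7\|w\| \tag{1.2}$$

for all $k$-sparse $\bar x$ and all $w$ simultaneously. The algorithm solves at most $T+2$ systems and uses the same measurements in every step. To our knowledge, this is the first superlinear rate for this problem that holds from the origin and uniformly over sparse signals.

Theorem 5.1 is a converse for $n\ge8m$, random signals of the type used in [3, 19], small positive noise, and sufficiently large $k$. It allows any randomized algorithm that solves diagonally weighted systems exactly and performs unlimited computation between the solves. The relative error after $T$ systems is, with high probability, at least

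$$\Big(\frac{ck}{m\log R}\Big)^{(T+2)/2},$$

as long as this number is at least $1/R$. Under the growth conditions of Corollary 5.7, the two bounds determine the optimal number of systems, including its leading constant:

$$(2+o(1))\,\frac{\log R}{\log\big((m/k)\log R\big)}.$$

Algorithm 1 is a variant of stagewise orthogonal matching pursuit [10], safeguarded by the bulk criterion of Dörfler [11]. Its analysis shows that the squares of the contraction factors have a small sum. Charging signal entries to scales is related to the iteration count in [20]. The passage from a bounded sum to a rate $T^{-T/2}$ is familiar from quasi-Newton methods [22]. The new ingredient is a concentration inequality for a whole run of the algorithm.

The lower bound extends Gaussian conditioning, as used for message passing in [2], from products to linear solves. As in the Kac–Rice formula, each solve multiplies the conditional law of $A$ by a determinant. We control this factor by using that it has degree two along every rank-one direction.

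### 1.2. Organization and notation

Section 2 defines the computational model. Section 3 presents the method and section 4 proves (1.2). Section 5 contains the lower bounds. Two auxiliary arguments are given in the appendix.

By $\|\cdot\|$ we denote the Euclidean or spectral norm, and by $\|\cdot\|_F$ the Frobenius norm. For an index set $S$, $A_S$ is the column submatrix and $x_S$ is the restriction of $x$, padded with zeros when convenient. The orthogonal projection onto a subspace $X$ is $P_X$, and $P_X^\perp=I-P_X$. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

Throughout, $1\le k\le m\le n$, $T\ge1$, and $A$ has independent $N(0,1/m)$ entries. We use three standard facts [13, 17].

- **(G1)** For $0<\delta<1$, with probability at least $1-2\exp(Ck\log(en/k)-c\delta^2m)$,
$$\|A_\Omega^TA_\Omega-I\|\le\delta\quad\text{whenever }|\Omega|\le12k. \tag{1.3}$$
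- **(G2)** $\|A\|\le3\sqrt{n/m}$ with probability at least $1-e^{-n/2}$.
- **(G3)** If $\Pr(A\in\mathcal G)\ge1/2$, then the Frobenius distance from $A$ to $\mathcal G$ exceeds $u$ with probability at most $e^{-mu^2/2}$.

## 2. Newton Systems

For the first problem in (1.1), the semismooth Newton method [14, 19] selects the active set

$$S=\{i:\ |(A^T(b-Ax))_i+x_i/\tau|>\mu\}, \tag{2.1}$$

where $\tau>0$. The next iterate $x^+$ vanishes outside $S$, and the components of $A_S^T(b-Ax^+)$ take prescribed values $\pm\mu$. We count linear systems of a more general form.

**Definition 2.1.** A *query* consists of a diagonal matrix $D$ with entries in $[0,1]$, a number $\omega\in[0,1]$, and vectors $p\in\mathbb R^n$, $q\in\mathbb R^m$, such that the system

$$M(A)\begin{pmatrix}x\\ r\end{pmatrix}=\begin{pmatrix}p\\ q\end{pmatrix},\qquad M(A):=\begin{pmatrix}D&-(I-D)A^T\\ A&\omega I\end{pmatrix}, \tag{2.2}$$

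is nonsingular. Its *answer* is $(x,r,Ax,A^Tr)$. A query is of *first order* if $D=I$ and $\omega=1$.

An *algorithm* receives $b$, has access to $A$ only through queries, and returns a vector $\hat x$. Its queries and its output are arbitrary Borel functions of $b$, the previous answers, and a random seed.

A first order query returns $Ap$ and $A^T(q-Ap)$. Such queries implement shrinkage steps and CG iterations. General queries also implement the Newton steps of [19] and their regularized versions. They solve all nonsingular systems with matrices $A^TA+W$, $I+AWA^T$, or $AWA^T$, where $W\ge0$ is diagonal. These are the usual systems of interior point, reweighted least squares, alternating direction and augmented Lagrangian methods for (1.1).

## 3. A Newton Method with Adaptive Continuation

In this section and the next we work under the following condition, where $C_0$ is a sufficiently large absolute constant.

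**Assumption.**

- **(A)** $m\ge C_0k\log(en/k)$.

We set

$$\lambda:=\frac{C_0k\log(enT/k)}{m},\qquad \delta:=\frac{\min\{1,\sqrt\lambda\}}{200}. \tag{3.1}$$

By (G1) and (A), property (1.3) fails for this $\delta$ with probability at most $\frac14(k/(en))^k$.

### 3.1. Steps on a fixed active set

We use the parameter $\mu$ only to select the active set $S$, and solve the Newton system with $\mu=0$. This *Newton step on $S$* is a single query, with $D_{ii}=0$ on $S$, $D_{ii}=1$ elsewhere, $\omega=1$, $p=0$ and $q=b$. It returns the least squares solution $x^S$ supported on $S$, together with

$$r=Q_Sb,\qquad g=A^Tr,\qquad\text{where } Q_S:=P^\perp_{\operatorname{range}A_S}.$$

Note that $g_S=0$.

**Lemma 3.1.** *Let (1.3) hold, let $b=Ax+w$, and let $S\cup\operatorname{supp}x\subset\Omega$ with $|\Omega|\le12k$. Set $u=x_{S^c}$. Then*

$$\big|\|r\|-\|u\|\big|\le\delta\|u\|+\|w\|,\qquad \|(g-u)_\Omega\|\le\delta\|u\|+(1+\delta)\|w\|,$$

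$$\|x^S-x\|\le(1+\delta)^2\|u\|+2(1+\delta)\|w\|.$$

*Proof.* We have $r=Q_S(Au+w)$. The matrix $A_{\Omega\setminus S}^TQ_SA_{\Omega\setminus S}$ is a Schur complement of $A_\Omega^TA_\Omega$, so its spectrum lies in $[1-\delta,1+\delta]$. This gives the first two estimates. The third follows from $\|x^S-x\|\le(1+\delta)\|A(x^S-x)\|\le(1+\delta)(\|r\|+\|w\|)$. □

### 3.2. The full algorithm

As $\tau\to0$, rule (2.1) keeps the current support and adds the indices with $|g_i|>\mu$. We use this rule with $\mu$ proportional to the residual norm. A second set $B_t$ guarantees progress if too few indices pass the threshold.

**Algorithm 1: Newton Method with Adaptive Continuation**

0. Set $S_0=\emptyset$, $r^0=b$, $g^0=A^Tb$, and $t=0$.
1. If $t=T$, go to step 5.
2. Choose a set $B_t$ of minimal cardinality with $\|g^t_{B_t}\|\ge0.9\|r^t\|$. If there is none, go to step 5. Set
$$\mu_t=\sqrt{\lambda/k}\,\|r^t\|,\qquad F_t=\{i:|g^t_i|>\mu_t\},\qquad S_{t+1}=S_t\cup B_t\cup F_t.$$
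3. If $|S_{t+1}|>9k$, go to step 5.
4. Compute $r^{t+1}$ and $g^{t+1}$ by a Newton step on $S_{t+1}$. Increment $t$ and go to step 1.
5. Add to $S_t$ the indices of the $k$ largest values $|g^t_i|$, and call the result $\hat S$. Return $\hat x=x^{\hat S}$.

The algorithm makes at most $T+2$ queries.

## 4. Convergence Analysis

### 4.1. Global linear convergence

Let (1.3) hold, let $x$ be $k$-sparse, and run Algorithm 1 on $b=Ax+w$. We write $u^t=x_{S_t^c}$ and $e_t=\|u^t\|$.

An index $t<T$ is called *regular* if the algorithm reaches it and $\delta e_t>\|w\|$. Since $e_t$ is nonincreasing, the regular indices form an initial segment $\{0,\dots,\ell-1\}$, which may be empty.

**Lemma 4.1.** *For regular $t$, the set $B_t$ exists and*

$$|B_t|\le k,\qquad |F_t\setminus\operatorname{supp}x|<k,\qquad e_{t+1}\le e_t/2.$$

*Moreover, $\sum_{t<\ell}|B_t|\le7k$.*

*Proof.* Lemma 3.1 gives

$$0.99e_t\le\|r^t\|\le1.01e_t,\qquad \|(g^t-u^t)_B\|\le3\delta e_t\le0.015e_t\quad\text{if }|B|\le k. \tag{4.1}$$

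Since $3\delta e_t<\sqrt k\,\mu_t$, the set $F_t\setminus\operatorname{supp}x$ has fewer than $k$ elements.

Order the entries of $u^t$ by decreasing magnitude. Let $N_t\le k$ be the least number of leading entries whose norm is at least $0.95e_t$. On these indices, $g^t$ has norm at least $0.935e_t\ge0.9\|r^t\|$. Hence $B_t$ exists and $|B_t|\le N_t$. By (4.1), $\|u^t_{B_t}\|\ge0.876e_t$, which implies $e_{t+1}\le e_t/2$.

Now let $t\le\ell-2$. Let $a$ be the magnitude of the entry of rank $N_t$, and put $j_t=|\operatorname{supp}u^t|-|\operatorname{supp}u^{t+2}|$. The entries of rank at least $N_t$ have magnitude at most $a$ and total squared norm greater than $0.0975e_t^2$. Since $e_{t+2}^2\le0.0625e_t^2$, we obtain $j_t\ge0.035e_t^2/a^2$.

At most $0.0625e_t^2/a^2\le2j_t$ of the $N_t$ leading entries survive in $u^{t+2}$. Thus $N_t\le3j_t$. The last claim follows from $\sum_tj_t\le2k$ and $N_{\ell-1}\le k$. □

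### 4.2. Global superlinear convergence

We first discretize the possible runs. Put $\epsilon=\delta/\sqrt T$. Let $\mathcal N$ be the set of $k$-sparse vectors of norm at most one whose nonzero entries have the form $\pm\epsilon^T(1+\epsilon)^j/\sqrt k$ with an integer $j\ge0$.

**Definition 4.2.** A *pattern* consists of $y\in\mathcal N$ and sets $\emptyset=S_0\subset\dots\subset S_\ell$, $1\le\ell\le T$, with the following properties. The set $\Omega=S_\ell\cup\operatorname{supp}y$ has at most $12k$ elements. The numbers $\hat e_t=\|y_{S_t^c}\|$ satisfy $\hat e_t>0$ and $\hat e_{t+1}\le0.6\hat e_t$ for $t<\ell$.

With a pattern we associate the large entries that are missed in step $t$, and their total relative size:

$$K_t=\{i\notin S_{t+1}:|y_i|>4\hat e_t\sqrt{\lambda/k}\},\qquad \Gamma=\sum_{t<\ell}\frac{\|y_{K_t}\|^2}{\hat e_t^2}.$$

We also define $E_t=(S_{t+1}\setminus S_t)\cup K_t$ and

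$$h_t(A)=\frac{A^TQ_{S_t}Ay-(1-|S_t|/m)\,y_{S_t^c}}{\hat e_t},\qquad \Phi(A)=\Big(\sum_{t<\ell}\|h_t(A)_{E_t}\|^2\Big)^{1/2}.$$

**Lemma 4.3.** *Under (A), with probability at least $1-(k/(en))^k$, property (1.3) holds and every pattern satisfies $\Phi(A)^2\le(\lambda+\Gamma)/200$.*

*Proof.* *Step 1: Counting.* For $y\in\mathcal N$ we have $\sum_{y_i\ne0}\log(\sqrt k|y_i|)\le\sqrt k\|y\|_1\le k$. The exponents $j$ of the entries of $y$ therefore have sum at most

$$\frac{kT\log(1/\epsilon)+k}{\log(1+\epsilon)}\le k\epsilon^{-4}.$$

For given support and signs, this leaves at most $(e(1+\epsilon^{-4}))^k$ vectors. A chain of sets is determined by $\ell$, the set $S_\ell$, and the entry times of its elements. Since $\epsilon^{-2}\le CnT/k$, there are at most $\exp(Ck\log(enT/k))$ patterns, with $C$ independent of $C_0$.

*Step 2: Typical size.* Fix a pattern. Conditionally on $A_{S_t}$, the matrix $Q_{S_t}A_{S_t^c}$ is Gaussian with $m-|S_t|$ rows in a suitable orthonormal basis. For $i\notin S_t$, the variable $h_t(A)_i$ thus has mean zero and variance

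$$(m-|S_t|)(1+y_i^2/\hat e_t^2)/m^2\le2/m.$$

The definition of $K_t$ gives $\sum_t|E_t|\le12k+k\Gamma/(16\lambda)$. Since $k/m\le\lambda/C_0$, it follows that $\mathbb E\,\Phi^2\le24(\lambda+\Gamma)/C_0$.

Let $\mathcal G$ be the set of matrices that satisfy (1.3) and $\Phi^2\le96(\lambda+\Gamma)/C_0$. By Markov's inequality, $\mathcal G$ has probability at least $1/2$.

*Step 3: A Lipschitz bound independent of $\ell$.* Let $A$ and $A'$ both satisfy (1.3). Discard the columns outside $\Omega$ and set $H=A-A'$. Write $Q_t$ and $Q_t'$ for the two projections associated with $S_t$.

Put $\rho_t=Q_t'A'y/\hat e_t$. Then $\rho_t=A'f_t$ for a vector $f_t$ that agrees with $y/\hat e_t$ outside $S_t$. The projections are nested, so for $t\le t'<\ell$,

$$0\le\langle\rho_t,\rho_{t'}\rangle=\frac{\|Q'_{t'}A'y\|^2}{\hat e_t\hat e_{t'}}\le(1+\delta)\,0.6^{\,t'-t}.$$

The row sums of this Gram matrix are at most $4(1+\delta)$. Hence the matrices with columns $\rho_t$ and $f_t$, respectively, have spectral norm at most $2.02$.

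From $Q_tAy/\hat e_t=Q_tAf_t=Q_t(\rho_t+Hf_t)$ we obtain

$$h_t(A)-h_t(A')=H^T\rho_t-A^T(I-Q_t)\rho_t+A^TQ_tHf_t.$$

Since $(A'_{S_t})^T\rho_t=0$, we also have $(I-Q_t)\rho_t=A_{S_t}(A_{S_t}^TA_{S_t})^{-1}H_{S_t}^T\rho_t$. Consequently,

$$\|h_t(A)-h_t(A')\|\le3\|H^T\rho_t\|+2\|Hf_t\|.$$

Taking the Euclidean norm over $t$ yields $|\Phi(A)-\Phi(A')|\le11\|H\|_F$.

*Step 4: Concentration.* Apply (G3) with $u^2=10^{-5}\lambda$. Except on an event of probability $\exp(-m\lambda/(2\cdot10^5))$, property (1.3) implies

$$\Phi(A)^2\le192(\lambda+\Gamma)/C_0+242u^2\le(\lambda+\Gamma)/200.$$

Since $m\lambda=C_0k\log(enT/k)$, a union bound over the patterns completes the proof for large $C_0$. □

**Theorem 4.4.** *Let (A) hold. With probability at least $1-(k/(en))^k$, the following is true for all $k$-sparse $\bar x$ and all $w\in\mathbb R^m$. On input $b=A\bar x+w$, Algorithm 1 returns a vector $\hat x$ with*

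$$\|\hat x-\bar x\|\le\Big(\frac{26C_0k\log(enT/k)}{mT}\Big)^{T/2}\|\bar x\|+7\|w\|.$$

*Proof.* We work on the event of Lemma 4.3 and abbreviate $\vartheta=(26\lambda/T)^{T/2}$. First let $b=Ax+w$, where $x$ is $k$-sparse, $\|x\|\le1$, and all nonzero entries of $x$ have magnitude at least $\epsilon^T/\sqrt k$. We claim that the algorithm reaches the index $\ell$ of section 4.1 and that

$$e_\ell\le(1+\epsilon)\vartheta+\|w\|/\delta. \tag{4.2}$$

This is clear if $\ell=0$, so let $\ell\ge1$. Round $x$ toward zero to $y\in\mathcal N$, so that $|y_i|\le|x_i|\le(1+\epsilon)|y_i|$. By Lemma 4.1 and $|S_{\ell-1}|\le9k$, the vector $y$ and the sets $S_0,\dots,S_\ell$ formed by the algorithm are a pattern. Define

$$v^t=\frac{g^t-(1-|S_t|/m)y_{S_t^c}}{\hat e_t}=h_t(A)+\frac{A^TQ_{S_t}\big(A(x-y)_{S_t^c}+w\big)}{\hat e_t}.$$

On $\Omega$, the last term has norm at most $(1+\delta)(\epsilon+\|w\|/\hat e_t)$. Regularity and Lemma 4.1 give $\|w\|/\hat e_t\le(1+\epsilon)\delta\,2^{t+1-\ell}$. The squares of these norms therefore have sum at most $9\delta^2$, and

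$$\sum_{t<\ell}\|v^t_{E_t}\|^2\le2\Phi(A)^2+18\delta^2\le(\lambda+\Gamma)/50. \tag{4.3}$$

We now show that each wrong decision of the algorithm contributes to this sum. By (4.1),

$$0.99\sqrt{\lambda/k}\le\mu_t/\hat e_t\le1.02\sqrt{\lambda/k}.$$

If $i\in F_t\setminus\operatorname{supp}x$, then $i\in S_{t+1}\setminus S_t$ and $|v^t_i|\ge0.99\sqrt{\lambda/k}$. If $i\in K_t$, then $|g^t_i|\le\mu_t\le0.255|y_i|$. Since $|S_t|/m\le0.2$, this implies $|v^t_i|\ge|y_i|/(2\hat e_t)$. Thus (4.3) gives

$$0.98\,\frac\lambda k\sum_{t<\ell}|F_t\setminus\operatorname{supp}x|+\frac\Gamma4\le\frac{\lambda+\Gamma}{50}.$$

Hence $\Gamma\le\lambda$ and $\sum_t|F_t\setminus\operatorname{supp}x|\le k$. With Lemma 4.1 we get $|S_\ell|\le k+7k+k$. So $S_\ell$ passes the test in step 3, and the index $\ell$ is reached.

If $\ell<T$, then $\ell$ is not regular and (4.2) follows. If $\ell=T$, we use $\hat e_{t+1}\le0.6\hat e_t$ to sum a geometric series for each entry of $y$:

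$$\sum_{t<T}\frac{\hat e_{t+1}^2}{\hat e_t^2}\le\Gamma+\sum_{i\in\operatorname{supp}y}\ \sum_{t<T:\ |y_i|\le4\hat e_t\sqrt{\lambda/k}}\frac{y_i^2}{\hat e_t^2}\le\lambda+k\,\frac{16\lambda/k}{1-0.36}=26\lambda.$$

The inequality of arithmetic and geometric means gives $\hat e_T\le\vartheta$, which proves (4.2).

When step 5 is executed, $|S_t|\le9k$ and $e_t\le e_\ell$. Let $B$ be the set of $k$ indices selected there, and let $I=\operatorname{supp}u^t$. Since $\|g^t_{I\setminus B}\|\le\|g^t_{B\setminus I}\|$, Lemma 3.1 yields

$$\|x_{\hat S^c}\|\le2\|(g^t-u^t)_{I\cup B}\|\le2\delta e_\ell+2.01\|w\|.$$

By (4.2) and the last estimate of Lemma 3.1, $\|\hat x-x\|\le\vartheta/2+6.1\|w\|$.

Finally, consider a general $\bar x$. If $\bar x=0$, Lemma 3.1 gives the claim directly. Otherwise we may assume $\|\bar x\|=1$, because the algorithm is scale invariant. Obtain $x$ by deleting the entries of $\bar x$ of magnitude less than $\epsilon^T/\sqrt k$, and add $A(\bar x-x)$ to the noise. This increases the error bound by at most $8\epsilon^T\le\vartheta/2$. □

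**Remark 4.5.** Under (A) we have $\lambda\le\log(eT)$. The factor in Theorem 4.4 is therefore at most $(26\log(eT)/T)^{T/2}$, independently of $n,m,k$. If $w=0$ and the error is smaller than every nonzero $|\bar x_i|$, then $\hat S\supset\operatorname{supp}\bar x$ and $\hat x=\bar x$. Thus all $k$-sparse signals of dynamic range at most $R$ are recovered exactly with $(2+o(1))\log(R\sqrt k)/\log\log(R\sqrt k)$ queries, as $R\sqrt k\to\infty$.

## 5. Lower Bounds

Let $L=\log R$. We use the test signals of [3, 19], rescaled and with independent support indicators. The entries of $\bar x$ are independent. Each is zero with probability $1-k/(2n)$. Otherwise it has a uniformly random sign and magnitude $R^{-\upsilon}$, with $\upsilon$ uniform on $[0,1]$. We denote this law by $\pi$.

The noise is $w\sim N(0,\sigma^2I/m)$, with density $\varphi_\sigma$. The quantities $A,\bar x,w$ are independent. Below, $c_0$ is a sufficiently small absolute constant.

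**Assumption.**

- **(B1)** $n\ge8m$, $L\ge3$, and $0<\sigma\le1/R$.
- **(B2)** $TL\log(n/\sigma)\le c_0k$.

The noise must be positive, but for fixed $T$ and $R$ the ratio $\sigma/n$ may be exponentially small in $k$.

**Theorem 5.1.** *Let (B1) and (B2) hold, and consider an algorithm with at most $T$ queries. Each of the following conclusions holds with probability at least $1-e^{-c_0k/L}$.*

*(i) Let $\gamma=(c_0k/(mL))^{1/2}$. If $\gamma^{T+2}\ge1/R$, then $\|\hat x-\bar x\|\ge\gamma^{T+2}\|\bar x\|$.*

*(ii) Let $\gamma_1=(c_0k/m)^{1/2}$. If all queries are of first order and $\gamma_1^{T+2}\ge R^{-1/2}$, then $\|\hat x-\bar x\|\ge R^{-1/2}\gamma_1^{T+2}\|\bar x\|$.*

Throughout the proof we put $s=k/L$. The symbol $\Lambda$ denotes a quantity $(n/\sigma)^{CT}$, where $C$ may change but does not depend on $c_0$. By (B2), $\Lambda\le e^{Cc_0s}$ and $s\ge T/c_0$.

### 5.1. The conditional law of the matrix

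By Appendix A.1, it suffices to treat *smoothed* algorithms. These are deterministic, make exactly $T$ queries, and use only $D>0$ and $\omega>0$. Their right-hand sides $(p,q)$ are perturbed by independent $N(0,\nu^2I)$ vectors, for some $\nu>0$. None of our estimates depends on $\nu$.

Let $\mathcal H_t$ consist of $b$, the first $t$ answers $(x^j,r^j,Ax^j,A^Tr^j)$, and, if $t<T$, the next perturbed query. Put

$$X_t=\operatorname{span}\{x^1,\dots,x^t\},\qquad U_t=\operatorname{span}\{r^1,\dots,r^t\},\qquad \bar A=A-P_{U_t}^\perp AP_{X_t}^\perp.$$

The matrix $\bar A$ is determined by $\mathcal H_t$. Its row space lies in $Y_t:=X_t+A^TU_t$, which has dimension at most $2t$. Let $\mathbb G_t$ be the law of $\bar A+P_{U_t}^\perp GP_{X_t}^\perp$ for fixed $\mathcal H_t$, where $G$ has independent $N(0,1/m)$ entries.

**Lemma 5.2.** *Given $\mathcal H_t$, the law of $(\bar x,A)$ is proportional to*

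$$\varphi_\sigma(b-Ax)\,\Theta(A)\,\pi(dx)\,\mathbb G_t(dA). \tag{5.1}$$

*Here $\Theta$ is a positive polynomial, determined by $\mathcal H_t$, which has degree at most $2t$ on every line with a rank-one direction.*

*Proof.* Let $M_j$ be the matrix (2.2) of query $j$, and let $(p_j,q_j)$ be its unperturbed right-hand side. Given $\bar x$, $A$, $b$ and the earlier answers, the vector $z_j=(x^j,r^j)$ has density

$$\det M_j(A)\cdot\psi\big(M_j(A)z_j-(p_j,q_j)\big),$$

where $\psi$ is the density of the perturbation. The determinant is positive, since it equals $\det D\cdot\det(\omega I+AD^{-1}(I-D)A^T)$.

Multiply these densities and $\varphi_\sigma(b-Ax)$. For fixed $b,z_1,\dots,z_t$, disintegrate the Gaussian law of $A$ along the linear map $A\mapsto(Ax^j,A^Tr^j)_{j\le t}$. The conditional measure on a fiber is $\mathbb G_t$. The query parameters and all factors $\psi$ are constant on the fiber. This gives (5.1) with $\Theta=\prod_j\det M_j$. The next perturbation is independent and does not affect the conditional law.

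Finally, a rank-one change of $A$ changes $M_j(A)$ by a matrix of rank at most two. This proves the degree bound. □

The following lemma limits the influence of $\Theta$.

**Lemma 5.3.** *Let $P\ge0$ be a polynomial of degree at most $2t$ on $\mathbb R^N$, and let $Z$ be standard Gaussian. Then*

$$P(z)\le2\big(9(1+N+\|z\|^2)\big)^t\,\mathbb EP(Z). \tag{5.2}$$

*If $B\ge N+t+2$, $\|h\|\le B$ and $1/B\le\kappa\le B$, then*

$$B^{-Ct}\,\mathbb EP(Z)\le\mathbb EP(h+\kappa Z)\le B^{Ct}\,\mathbb EP(Z).$$

*Proof.* See Appendix A.2. □

### 5.2. Entries that cannot be predicted

We call $\mathcal H_t$ *tame* if $\|\bar A\|\le n$ and $\|b\|\le n^2$. By (G2) and the Gaussian tail bound for $\|w\|$, this fails with probability at most $2e^{-m/2}$.

For fixed $\mathcal H_t$, put $d(x)=\operatorname{dist}(x,X_t)$ and

$$\mathcal L(x)=\int\varphi_\sigma(b-Ax)\,\Theta(A)\,\mathbb G_t(dA).$$

The conditional law of $\bar x$ is proportional to $\mathcal L\,d\pi$. We first show that random changes of $x$ cannot reduce $\mathcal L$ too much.

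**Lemma 5.4.** *Let $\mathcal H_t$ be tame, $x\in[-1,1]^n$, and $d(x)\ge\Delta>0$. Let $z$ be a random vector in $[-1,1]^n$ with nonnegative characteristic function and $\Pr(\|z\|>\rho)\le e^{-s/4}$. Then*

$$\mathbb E\big[\mathcal L(x+z)\,\mathbf 1_{\|z\|\le\rho}\big]\ge\Lambda^{-1}\exp\Big(-\frac{m\rho^2}{2\Delta^2}\Big)\mathcal L(x).$$

*Proof.* We drop the index $t$ from $X_t$ and $U_t$. For $x'\in[-2,2]^n$, put $\xi(x')=b-\bar Ax'$ and $v(x')=\sigma^2+d(x')^2$. Without the factor $\Theta$, the integral defining $\mathcal L(x')$ is a constant multiple of $\exp\Psi(\xi(x'),v(x'))$, where

$$\Psi(\xi,v)=-\frac{m-\dim U}{2}\log v-\frac{m\|P_U\xi\|^2}{2\sigma^2}-\frac{m\|P_U^\perp\xi\|^2}{2v}.$$

To account for $\Theta$, suppose that $d(x')>0$ and set $f=P_X^\perp x'/d(x')$. Under $\mathbb G_t$ we can write $A=A'+\zeta f^T/\sqrt m$, where $\zeta$ is standard Gaussian in $U^\perp$, $A'$ is independent of $\zeta$, and $A'x'=\bar Ax'$.

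Weighting by $\varphi_\sigma(b-Ax')$ changes only the law of $\zeta$. It becomes Gaussian with mean $\sqrt m\,d(x')P_U^\perp\xi(x')/v(x')$ and covariance $(\sigma^2/v(x'))I$. By Lemma 5.2, $\mathbb E[\Theta\mid\zeta]$ is a polynomial of degree at most $2t$. Lemma 5.3 with $B=(n/\sigma)^C$ therefore gives

$$\Lambda^{-1}\le\frac{\mathcal L(x')}{\alpha\exp\Psi(\xi(x'),v(x'))}\le\Lambda, \tag{5.3}$$

where $\alpha>0$ does not depend on $x'$. If $d(x')=0$, the weighting is constant and (5.3) holds as well.

Let $Y=Y_t+\operatorname{span}\{x\}$ and $\eta=(\sigma/n)^{C'}$, with a large absolute constant $C'$. Suppose that $\|P_Yz\|\le\eta$. Then $\|\bar Az\|\le n\eta$ and

$$|v(x+z)-v(x)-\|z\|^2|=\big|2\langle x,z\rangle-2\langle P_Xx,P_Xz\rangle-\|P_Xz\|^2\big|\le5\sqrt n\,\eta.$$

The function $\Psi$ is $(n/\sigma)^C$-Lipschitz on $\{\|\xi\|\le3n^2,\ v\ge\sigma^2\}$. It also satisfies $\Psi(\xi,v+\|z\|^2)\ge\Psi(\xi,v)-m\|z\|^2/(2v)$. Hence (5.3) implies

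$$\mathcal L(x+z)\ge\Lambda^{-1}\exp\big(-m\|z\|^2/(2\Delta^2)\big)\,\mathcal L(x).$$

It remains to show that $\Pr(\|P_Yz\|\le\eta,\ \|z\|\le\rho)\ge\Lambda^{-1}$. Let $\chi$ be the characteristic function of $z$, and let $Z$ be standard Gaussian in $Y$. We have $\chi\ge0$ everywhere and $\chi\ge1/2$ on the ball of radius $n^{-1/2}$. Since $\dim Y\le2T+1$,

$$\mathbb E\exp\Big(-\frac{n^2\|P_Yz\|^2}{2\eta^2}\Big)=\mathbb E\,\chi(nZ/\eta)\ge\tfrac12\Pr(\|Z\|\le\eta n^{-3/2})\ge\Lambda^{-1}.$$

The events $\|P_Yz\|>\eta$ and $\|z\|>\rho$ contribute at most $e^{-n^2/2}+e^{-s/4}$ to the left side. For small $c_0$, this is less than half of the right side. □

The next lemma shows that an error $\Delta$ hides the structure of the signal at the scale $\Delta/\sqrt m$.

**Lemma 5.5.** *There are absolute constants $\varepsilon,c>0$ with the following property. Let $\Delta>0$ be fixed and put $a=\Delta/(8\sqrt m)$. Let a subspace $V\subset\mathbb R^n$ with $\dim V\le2T+1$ and a set $J$ of $\lfloor n/2\rfloor$ indices be determined by $\mathcal H_t$. Write $V_J=\{y_J:y\in V\}$.*

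*(i) If $e/R\le a\le1$, then*
$$\Pr\big(d(\bar x)\ge\Delta,\ \operat{}{\operatorname{dist}}(\bar x_J,V_J)\le\varepsilon a\sqrt s\big)\le e^{-cs}.$$

*(ii) If $1/R\le a\le R^{-1/2}/8$, then*
$$\Pr\big(d(\bar x)\ge\Delta,\ \operatorname{dist}(\bar x,V)\le\varepsilon a\sqrt k\big)\le e^{-cs}.$$

*Proof.* (i) A *band entry* is an entry with magnitude in $[a/e,a]$. Under $\pi$, each entry is a band entry with probability $\beta=s/(2n)$. By Chernoff's bound, $\bar x$ has at most $k$ nonzero entries and at most $s$ band entries, except with probability $2e^{-s/6}$.

Fix a tame $\mathcal H_t$. Since $a\ge\sigma$, the ball of radius $2\sqrt n$ in $V_J$ has an $\varepsilon a\sqrt s$-net with at most $\Lambda$ points. For a net point $y$, let $\mathcal B_y$ be the set of $x\in[-1,1]^n$ that satisfy the two cardinality bounds and

$$d(x)\ge\Delta,\qquad\|x_J-y\|\le2\varepsilon a\sqrt s.$$

It suffices to bound the conditional probability of each $\mathcal B_y$.

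For $x\in\mathcal B_y$, define a random vector $z$ by inserting band entries. At each $i\in J$ with $x_i=0$, independently and with probability $p_0$, draw $z_i$ from the law of an entry conditioned on the band. All other components of $z$ are zero. We choose $p_0$ such that

$$p_0\big(1-k/(2n)\big)=(1-p_0)\beta. \tag{5.4}$$

Then $\beta\le p_0\le16\beta/15$. The components of $z$ are symmetric and vanish with probability at least $1/2$, so the characteristic function of $z$ is nonnegative. The expected support size is at most $4s/15$, whence $\Pr(\|z\|>a\sqrt s)\le(4e/15)^s\le e^{-s/4}$. Lemma 5.4 gives

$$\int_{\mathcal B_y}\mathcal L\,d\pi\le\Lambda e^{s/128}\int_{\mathcal B_y}\mathbb E\big[\mathcal L(x+z)\mathbf 1_{\|z\|\le a\sqrt s}\big]\,\pi(dx). \tag{5.5}$$

We split the right side according to $B=\operatorname{supp}z$ and substitute $x'=x+z$. By (5.4), for fixed $B$ the joint law of $(x,z)$ becomes $(1-p_0)^{n_0}\pi(dx')$, where $n_0$ is the number of zeros of $x$ in $J$. Since $n_0\ge n/4$, this factor is at most $e^{-s/8}$.

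Next we count the sets $B$ that can produce a given $x'$. If there is one, then $x'$ has at most $s+e^2s\le9s$ band entries. Any two such sets $B,B'$ satisfy $\|x'_{B\triangle B'}\|\le4\varepsilon a\sqrt s$, and hence $|B\triangle B'|\le16e^2\varepsilon^2s$. For a small absolute $\varepsilon$, there are at most $e^{s/50}$ of them.

By (5.5), the conditional probability of $\mathcal B_y$ is at most $\Lambda\exp(s/128+s/50-s/8)$. Summing over the net proves (i).

(ii) Put $k'=\lceil k/16\rceil$. Since $L\ge3$, the expected number of entries with magnitude in $[R^{-1/2},1/2]$ is at least $k/8$. Except with probability $2e^{-k/64}$, there are at least $k'$ such entries and $|\operatorname{supp}\bar x|\le k$.

Fix a tame $\mathcal H_t$ and a support of size at most $k$. Fix one of its at most $2^k$ subsets $I$ of size $k'$, and condition on $\bar x_{I^c}$. The density of $\bar x_I$ is proportional to $\mathcal L(x)\prod_{i\in I}|x_i|^{-1}$ on the set where $1/R\le|x_i|\le1$ for all $i\in I$.

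Consider a point $x$ with $d(x)\ge\Delta$ and $|x_i|\in[R^{-1/2},1/2]$ for $i\in I$. Let $z$ be supported on $I$, with independent symmetric triangular components on $[-a,a]$. Its characteristic function is nonnegative, and its density is at most $a^{-k'}$. The point $x+z$ remains in the support of $\pi$, and $|x_i+z_i|\le9|x_i|/8$. Lemma 5.4 with $\rho=a\sqrt{k'}$ shows that the normalized conditional density at $x_I$ is at most $\Lambda(2/a)^{k'}$.

A ball of radius $2\varepsilon a\sqrt k$ in $\mathbb R^{k'}$ has volume at most $(C\varepsilon a)^{k'}$. Summing over $I$ and over a net of $V$ as in (i), we obtain the bound $\Lambda2^k(C\varepsilon)^{k'}$. This is at most $e^{-k}$ for small $\varepsilon$. □

### 5.3. The effect of one Newton system

The solution of a system depends on all of $A$. Nevertheless, on the half of the coordinates with the smaller weights, its accuracy is essentially predictable in advance.

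**Lemma 5.6.** *For $t<T$ there are $V$ and $J$ as in Lemma 5.5 such that, with probability at least $1-2e^{-n/2}$,*

$$\operatorname{dist}(\bar x_J,V_J)\le C\operatorname{dist}(\bar x,X_{t+1}).$$

*Proof.* Let $(D,\omega,p,q)$ be the next perturbed query, and put $W=D^{-1}(I-D)$. Then $x^{t+1}=D^{-1}p+WA^Tr^{t+1}$. Let $J$ contain the indices of the $\lfloor n/2\rfloor$ smallest diagonal entries of $W$. Set $I=J^c$, $w_0=\min_{i\in I}W_{ii}$, and

$$V=X_t+\operatorname{span}\{D^{-1}p\}+WA^TU_t.$$

Every point of $X_{t+1}$ has the form $y+WA^Tu$ with $y\in V$ and $u\perp U_t$. Choose $y,u$ such that $\|\bar x-y-WA^Tu\|=d_+:=\operatorname{dist}(\bar x,X_{t+1})$. Restriction to $J$ gives

$$\operatorname{dist}(\bar x_J,V_J)\le d_++w_0\|A\|\,\|u\|. \tag{5.6}$$

If $w_0=0$, we are done. Otherwise, let $E$ be the space of vectors supported on $I$ that are orthogonal to $\bar x$, to $X_t$, and to $W_{II}^{-1}(\operatorname{span}\{\bar x\}+V)_I$. Then $\dim E\ge n/2-3t-3\ge3n/8$. Restriction to $I$ gives

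$$w_0\|P_EA^Tu\|\le d_+. \tag{5.7}$$

Condition on $\mathcal H_t$ and $\bar x$, which determine $E$. Fix a unit vector $u'\perp U_t$ and put $\zeta=\sqrt m\,P_EA^Tu'$. Under $\mathbb G_t$, the vector $\zeta$ is standard Gaussian in $E$ and independent of $A'=A-u'\zeta^T/\sqrt m$. Since $E\perp\bar x$, the factor $\varphi_\sigma(b-A\bar x)$ does not depend on $\zeta$.

By Lemma 5.2, the true law of $\zeta$ given $A'$ is therefore standard Gaussian, weighted by a positive polynomial of degree at most $2t$. For $0<\theta\le1/2$, inequality (5.2) and the volume of a ball give

$$\Pr(\|\zeta\|\le2\theta\sqrt n\mid\mathcal H_t,\bar x)\le2(27n)^t(C\theta)^{3n/8}.$$

The unit sphere of $U_t^\perp$ has a $\theta/3$-net with at most $(9/\theta)^{m}\le(9/\theta)^{n/8}$ points. For a small absolute $\theta$, the union bound over this net is at most $e^{-n}$. Outside this event and the exceptional event in (G2),

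$$\|P_EA^Tu'\|\ge\theta\sqrt{n/m}\,\|u'\|\ge\tfrac{\theta}{3}\|A\|\,\|u'\|\qquad\text{for all }u'\perp U_t.$$

Together with (5.6) and (5.7), this proves the lemma with $C=1+3/\theta$. □

### 5.4. The optimal number of Newton systems

*Proof of Theorem 5.1.* Put $d_t=\operatorname{dist}(\bar x,X_t)$. The expected number of entries of magnitude at least $1/e$ is $s/2$. By Chernoff's bound, except with probability $e^{-cs}$,

$$\sqrt s/6\le d_0=\|\bar x\|\le\sqrt m. \tag{5.8}$$

(i) Let $\Delta_t=\gamma^{t+1}\sqrt m$ and $a_t=\Delta_t/(8\sqrt m)$. For small $c_0$, (5.8) gives $d_0\ge\Delta_0$, and the hypothesis gives $e/R\le a_t\le1$ for $t\le T$. By Lemmas 5.5(i) and 5.6, outside an event of probability $e^{-cs}$, the inequality $d_t\ge\Delta_t$ implies

$$d_{t+1}\ge\frac{\varepsilon}{8C}\sqrt{\frac sm}\,\Delta_t\ge\Delta_{t+1}.$$

Induction yields $d_T\ge\Delta_T$. We apply Lemma 5.5(i) once more, with $V=\operatorname{span}\{\hat x\}$ and any fixed $J$. This gives $\|\hat x-\bar x\|\ge\Delta_{T+1}\ge\gamma^{T+2}\|\bar x\|$. The total failure probability is at most $(T+2)e^{-cs}\le e^{-c_0s}$.

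(ii) Let $\Delta_t=R^{-1/2}\gamma_1^{t+1}\sqrt m$ and $a_t=\Delta_t/(8\sqrt m)$. Then $d_0\ge\Delta_0$, because $R\ge L$, and $1/R\le a_t\le R^{-1/2}/8$ for $t\le T$. A first order query has $x^{t+1}=p$, so $X_{t+1}$ is determined by $\mathcal H_t$.

Lemma 5.5(ii) with $V=X_{t+1}$ shows that, outside an event of probability $e^{-cs}$, the inequality $d_t\ge\Delta_t$ implies $d_{t+1}\ge(\varepsilon/8)\sqrt{k/m}\,\Delta_t\ge\Delta_{t+1}$. We conclude as in (i). □

Now take $\sigma=1/R$. Let $N^*$ be the least number of queries with which some algorithm achieves $\|\hat x-\bar x\|<\|\bar x\|/R$ with probability at least $1/2$. Define $N_1^*$ in the same way for first order queries.

**Corollary 5.7.** *Put $\Xi=\log(mL/k)$. Consider a sequence of problems that satisfy (A), $n\ge8m$, and*

$$L/\Xi\to\infty,\qquad L\to\infty,\qquad \log\log(en/k)=o(\Xi),\qquad L^2(L+\log n)=o(k).$$

*Then, along this sequence,*

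$$N^*=(2+o(1))\,\frac{\log R}{\log((m/k)\log R)},\qquad\text{and eventually}\quad N_1^*\ge\frac{\log R}{\log(m/(c_0k))}-2.$$

*The conditions hold, in particular, if the ratios $n:m:k$ are fixed subject to (A) and $n\ge8m$, $R\to\infty$, and $\log^3R=o(k)$. In this case,*

$$N^*=(2+o(1))\,\frac{\log R}{\log\log R},\qquad N_1^*=\Omega(\log R).$$

*Proof.* The lower bounds follow from Theorem 5.1 with

$$T=\lfloor L/\log(1/\gamma)\rfloor-2\qquad\text{and}\qquad T=\lfloor L/(2\log(1/\gamma_1))\rfloor-2,$$

respectively. Eventually both values lie in $[1,L]$, so (B2) holds.

For the upper bound, fix $\alpha>0$ and run Algorithm 1 with $T=\lceil(2+\alpha)L/\Xi\rceil$. Then

$$\log\frac{T}{26\lambda}\ge\Xi-\log\Xi-\log\log(enT/k)-O(1)=(1-o(1))\,\Xi.$$

Hence $(26\lambda/T)^{T/2}=o(1/R)$. With probability tending to one, $\bar x$ is $k$-sparse, $\|w\|\le2/R$, and $\|\bar x\|\ge\sqrt s/6\to\infty$. Theorem 4.4 gives $\|\hat x-\bar x\|=o(\|\bar x\|/R)$. □

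**Remark 5.8.** For Gaussian $A$ under (A), with high probability every solution of the second problem in (1.1) lies within $C\bar\sigma$ of $\bar x$, provided that $\bar x$ is $k$-sparse and $\|w\|\le\bar\sigma$ [13, Chapter 9]. In the setting of Corollary 5.7, the choice $\bar\sigma=2/R$ makes this distance $o(\|\bar x\|/R)$. The same asymptotic number of queries is therefore necessary and sufficient to approximate an $l_1$-solution to relative accuracy $1/(2R)$.

## 6. Conclusions

For Gaussian measurements, Newton steps with adaptive continuation give a superlinear error bound that is uniform over sparse signals. In the proportional regime of Corollary 5.7, they need fewer steps than every first order method by a factor of order $\log\log R$. No choice of diagonal weights, active sets or globalization improves even the leading constant.

These results count exact linear systems, not arithmetic operations, and the absolute constants have not been optimized. The lower bound requires positive noise. Our proofs do not cover the subsampled cosine transforms used in the experiments of [3, 19].

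## Appendix

### A.1. Reduction to smoothed algorithms

By averaging, we may fix the random seed. We add dummy first order queries until there are exactly $T$.

Let $\alpha>0$. By Lusin's theorem, there is a compact set $\mathcal K$ of inputs $(A,b)$, of probability at least $1-\alpha$, on which all queries are nonsingular and the queries and the output depend continuously on $(A,b)$. The answers are then continuous on $\mathcal K$ as well.

For each $t$, the map from $(A,b)\in\mathcal K$ to $b$ and the first $t$ answers is a quotient map onto a compact set. The rule that selects the next query, or the output, is therefore continuous on this set. By Tietze's theorem, it extends to a continuous rule on the whole space, with $D_{ii},\omega\in[0,1]$. For first order algorithms we keep $D=I$ and $\omega=1$.

Now replace $D_{ii}$ by $\max\{D_{ii},\nu\}$ and $\omega$ by $\max\{\omega,\nu\}$, where $0<\nu<1$. Add $\nu Z_j$ to the $j$-th right-hand side, with independent standard Gaussian vectors $Z_j$. This defines a smoothed algorithm.

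For $(A,b)\in\mathcal K$ and fixed $Z_1,\dots,Z_T$, induction and the nonsingularity of the original systems show that its answers and its output converge to the original ones as $\nu\to0$. A violation of either bound in Theorem 5.1 is a strict inequality. By Fatou's lemma, its probability for the original algorithm exceeds the bound for smoothed algorithms by at most $\alpha$. Finally, let $\alpha\to0$. □

### A.2. Proof of Lemma 5.3

The case $t=0$ is trivial. Let $H_\alpha$ be the orthonormal Hermite polynomials. We use two classical facts [16]. Mehler's formula states that, for $0<\varrho<1$,

$$\sum_\alpha\varrho^{|\alpha|}H_\alpha(z)^2=(1-\varrho^2)^{-N/2}\exp\Big(\frac{\varrho\|z\|^2}{1+\varrho}\Big).$$

Gaussian hypercontractivity (see also [18]) gives $\|P\|_{L^4}\le3^t\|P\|_{L^2}$. By Hölder's inequality, it follows that $\|P\|_{L^2}\le9^t\|P\|_{L^1}=9^t\,\mathbb EP(Z)$.

For $\varrho=1/(1+N+\|z\|^2)$, the right side of Mehler's formula is at most $e$. Hence $\sum_{|\alpha|\le2t}H_\alpha(z)^2\le e\varrho^{-2t}$. The Cauchy–Schwarz inequality gives $P(z)\le\sqrt e\,\varrho^{-t}\|P\|_{L^2}$, which proves (5.2).

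The upper bound for $\mathbb EP(h+\kappa Z)$ follows from (5.2) and $\mathbb E\|Z\|^{2t}\le(N+2t)^t$. For the lower bound, apply the upper bound to the polynomial $z\mapsto P(h+\kappa z)$, with the parameters $-h/\kappa$, $1/\kappa$ and $B^2$. □
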